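# Limits of bidirectional asymptotics for causal excursion effects with lagged moderators and zero-inflated count outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Estimators of causal excursion effects have been stated to converge at rate $(nT)^{-1/2}$ when either the number of participants $n$ or the number of decision points $T$ grows. We determine which rate is possible when the log-ratio effect is constant given the treatments and outcomes at an arbitrary set $D$ of lags. The randomization probability is a known constant and counts are bounded. A count is nonzero with probability at most $\pi$ after every history, and the expected share of nonzero counts is at least $\lambda$. If $\lambda/\pi$ is bounded away from one and $n\lambda/\pi\ge48\log(2+\pi T)$, the minimax mean squared error has order $\min\{1,\Lambda/(n\lambda T)\}$. Here $\Lambda$ is the largest value at frequency zero of a normalized spectral density of degree below $T$ whose autocorrelations vanish on $D$ and whose prediction error is at least $1-\pi$. When the conditional probability of a nonzero count is also bounded below, consistent estimation with fixed $n$ is possible exactly when $D$ is a van der Corput set. No finite set of lags qualifies. The main lower bound rests on an inequality for the principal minors of an indefinite matrix.

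## 1. INTRODUCTION

Mobile health interventions are evaluated in micro-randomized trials (MRTs), which randomize each participant many times. The usual estimand is the causal excursion effect, which conditions on selected moderators and averages over the rest of the history (Boruvka et al., 2018; Qian et al., 2021). Recruiting participants is expensive and following them is cheap, so it matters whether a longer trial can replace a larger one.

Liu et al. (2024), building on Yu et al. (2023), developed estimators for zero-inflated counts and stated *bidirectional asymptotics*: root-$nT$ normality as either $n$ or $T$ grows. Their Theorem 1 concerns the effect given the full history, where the estimating function is a martingale difference. Their Theorems 2 and 3 state the same conclusion for marginal effects. Shi and Dempsey (2025) give a fixed-$n$ result under further conditions on the residual process. Cheng et al. (2026) derive an efficiency bound for fixed $T$ under working assumptions that include the absence of serial correlation. None of these papers gives a lower bound that accounts for the serial dependence a marginal model permits.

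We interpolate between the fully marginal and fully conditional models by letting the moderator record an arbitrary set of lags. There are two contributions. First, under the conditions in the Summary, we find the minimax rate with constants free of the lag set, the trial length and the degree of zero inflation. Second, we characterize the lag sets for which $T\to\infty$ alone permits consistency.

The closest mathematical work concerns the case without zero inflation. There, our extremal problem is a Toeplitz version of the theta function of Lovász (1979), of the kind studied by Matolcsi and Ruzsa (2014). It is classical that zero correlation along a van der Corput set forces averages to converge (Kamae and Mendès France, 1978; Ruzsa, 1984). The additions here are the prediction-error constraint created by zero inflation and a sparse construction showing that no estimator can improve on the resulting rate.

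Section 2 gives the motivating example and Section 3 the model. Section 4 states the main results, and Section 5 evaluates them for several lag sets. Section 6 is a discussion. Proofs are in the appendices.

## 2. MOTIVATING EXAMPLE: DRINK LESS

The Drink Less trial followed 349 users of an alcohol reduction app for 30 days and sent a daily notification with probability 0.6 (Bell et al., 2020; Liu et al., 2024). The proximal outcome, the number of screen views in the next hour, was heavily zero-inflated. Liu et al. found no evidence that the previous day's count moderates the effect.

Suppose we accept that the effect does not depend on yesterday's record, or on anything recorded in the past week. This restricts how persistently a participant can differ from the population. Zero inflation also restricts persistence, because a count that is usually zero cannot be predicted well. We ask how much information these two restrictions guarantee together.

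## 3. CAUSAL EXCURSION EFFECT WITH LAGGED MODERATORS

### 3.1 Notations

At decision point $t$, let $X_t$ be covariates, $A_t\in\{0,1\}$ the treatment and $Y_t$ the proximal outcome. The history is $H_t=(X_1,A_1,Y_1,\ldots,X_t)$, and $\mu_a(H_t)=\mathbb E(Y_t\mid H_t,A_t=a)$. For a set $D$ of positive integers, the moderator is
$$S_t=\{(A_{t-d},Y_{t-d}):d\in D,\ d<t\}.$$

For a symmetric matrix $M$, the principal submatrix indexed by $J$ is $M_J$, and $M\succeq0$ means positive semidefinite. The empty matrix is positive semidefinite with determinant one. The symbol $\int$ denotes the average over the unit circle $|z|=1$.

### 3.2 Assumptions

Fix $p\in(0,1)$, an integer $B\ge2$ and $\bar\beta\ge1$. Let $0<\lambda\le\pi\le1$.

**Assumption 1 (Design).** Participants are independent, identically distributed and always available, and $\Pr(A_t=1\mid H_t)=p$ is known.

**Assumption 2 (Effect model).** For some $|\beta|\le\bar\beta$ and all $t$,
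$$\mathbb E\{\mu_1(H_t)\mid S_t\}=e^{\beta}\,\mathbb E\{\mu_0(H_t)\mid S_t\}.$$

**Assumption 3 (Zero-inflated counts).** The outcomes lie in $\{0,\ldots,B\}$, and
$$\Pr(Y_t>0\mid H_t)\le\pi\ \text{ for all }t,\qquad \frac1T\sum_{t=1}^T\Pr(Y_t>0)\ge\lambda.$$

Under the usual causal identification conditions, $\beta$ is the log-ratio excursion effect. The product form in Assumption 2 allows strata in which both means vanish. Taking $D=\emptyset$ gives the fully marginal model. Taking all lags gives the fully conditional model when there are no covariates.

The minimax risk is
$$\mathcal R=\inf_{\tilde\beta}\sup_P\mathbb E_P(\tilde\beta-\beta)^2,$$
over all estimators and all laws satisfying Assumptions 1–3.

## 4. MINIMAX RATES FOR THE EXCURSION EFFECT

### 4.1 The Variance Inflation Factor

Call $f(z)=1+\sum_{d=1}^kc_d(z^d+z^{-d})$, with real $c_d$, a *density* of degree at most $k$ if $f\ge0$ on the circle. Szegő's formula (Grenander and Szegő, 1958) identifies its geometric mean with a one-step prediction error:
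$$\mathcal G(f):=\exp\int\log f=\inf\Big\{\int|h|^2f:\ h\text{ a polynomial},\ h(0)=1\Big\}.\tag{1}$$
Define
$$\Lambda=\Lambda_T(D,\pi)=\max\big\{f(1):\ f\text{ a density of degree}<T,\ \ c_d=0\text{ for }d\in D,\ \ \mathcal G(f)\ge1-\pi\big\}.\tag{2}$$
This is a convex program. The maximum is attained because $|c_d|\le1$ and (1) makes $\mathcal G$ upper semicontinuous. Taking $f=1$ shows that $\Lambda\ge1$. Put
$$r^2=\frac{\Lambda}{n\lambda T}.$$

### 4.2 An Upper Bound

Consider the estimating function
$$m_t(\beta)=e^{-\beta}\frac{A_tY_t}{p}-\frac{(1-A_t)Y_t}{1-p}.$$
Up to a constant, this is the marginal estimating function of Liu et al. with the outcome regression set to zero. Let $Q_1$ and $Q_0$ be the sums of $A_tY_t/p$ and $(1-A_t)Y_t/(1-p)$ over the whole trial. Let $\hat\beta$ be $\log(Q_1/Q_0)$ truncated to $[-\bar\beta,\bar\beta]$, with $\hat\beta=0$ if all counts are zero.

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3, at the true $\beta$,*
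$$\operatorname{var}\Big(\sum_{t=1}^Tm_t\Big)\le\Lambda\sum_{t=1}^T\mathbb Em_t^2.\tag{3}$$
*Moreover, for a constant $C$ depending only on $(p,B,\bar\beta)$,*
$$\mathbb E(\hat\beta-\beta)^2\le C\big\{\min(1,r^2)+e^{-n\lambda/(24\pi)}\big\}.$$

**Remark 1.** A martingale variance formula keeps only $\sum_t\mathbb Em_t^2$. Inequality (3) bounds the factor by which that formula can understate the variance of this estimating function.

### 4.3 A Matching Lower Bound

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ such that, for all $n,T,D$ and $0<\lambda\le\pi\le1$,*
$$\mathcal R\ge c\big\{(1-\lambda/\pi)^2\min(1,r^2)+(1-\lambda/\pi)^n\big\}.$$

The last terms in the two theorems reflect the chance of recruiting only participants who never produce a nonzero count. They are negligible once $n\lambda/\pi$ is logarithmically large.

**Corollary 1 (Minimax Rate).** *If $\lambda\le(1-\delta)\pi$ for some $\delta>0$, and $n\lambda/\pi\ge48\log(2+\pi T)$, then*
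$$\mathcal R\asymp\min\Big\{1,\frac{\Lambda_T(D,\pi)}{n\lambda T}\Big\},$$
*with constants depending only on $(p,B,\bar\beta,\delta)$.*

**Remark 2.** Up to constants, a participant is therefore worth $T/\Lambda$ independent decision points in the worst case. Nonparametric outcome models, optimal weights and nonlinear instruments cannot improve this order. This holds although Theorem 1 uses only the first two moments of the estimating function.

**Remark 3.** Assumption 2 remains true when $S_t$ is replaced by any function of $(t,S_t)$. The lower bounds therefore also apply to the intercept of any log-linear effect model in such functions. Examples are days since download and the previous day's count.

**Remark 4.** The difficulty in Theorem 2 is uniformity in $\pi$. To retain their correlations after thinning to rate $\pi$, the latent variables would need correlations about $1/\pi$ times larger. The inflated matrix is generally indefinite. We place the nonzero counts on a random set of times on which it is positive semidefinite. Lemma 3 shows that this set can have density close to $\pi$ while remaining unpredictable.

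### 4.4 A Fixed Number of Participants

To study $T\to\infty$ alone, we exclude participants who stop producing data.

**Assumption 4 (Continued engagement).** The outcomes lie in $\{0,\ldots,B\}$, and $\pi_0\le\Pr(Y_t>0\mid H_t)\le\pi$ for all $t$, where $0<\pi_0\le\pi$ are fixed.

The following conditions are equivalent, and a set $D$ satisfying them is a *van der Corput set* (Ruzsa, 1984; Montgomery, 1994, Chapter 2).

- **(V1)** No probability measure on the circle whose Fourier coefficients vanish on $D$ has an atom at $z=1$.
- **(V2)** The values $g(1)$ are unbounded over densities $g$ whose coefficients $c_d$ vanish for $d\notin D$.

**Theorem 3 (Bidirectional Consistency).** *Consider the laws satisfying Assumptions 1, 2 and 4.*

*(a) For all $n$ and $T$, the minimax risk has order $\Lambda_T(D,\pi)/(nT)$, with constants depending only on $(p,B,\bar\beta,\pi_0)$, and $\hat\beta$ attains it. Hence uniform root-$nT$ estimation is possible exactly when $\sup_T\Lambda_T(D,\pi)<\infty$.*

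*(b) Fix $n$. If $D$ is a van der Corput set, $\hat\beta$ is consistent as $T\to\infty$. Otherwise there are two fixed laws with stationary $(A_t,Y_t)$ and the same functions $\mu_0,\mu_1$ such that no estimator is consistent under both.*

**Remark 5.** The squares and the primes minus one are van der Corput sets (Kamae and Mendès France, 1978). A set containing no multiple of some $k$ is not, as the uniform measure on the $k$th roots of unity shows. This excludes all finite sets, the odd numbers, the powers of two and the primes.

**Remark 6.** The marginal effect model, bounded outcomes and exactly known nuisance functions therefore do not suffice for the fixed-$n$ conclusions of Theorems 2 and 3 of Liu et al. Their proofs control the unconditional mean of the estimating function. They then refer to a martingale argument that requires mean zero given the past. We have not checked their additional technical regularity conditions for our two laws.

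## 5. APPLICATION TO SPECIFIC LAG SETS

The last example below uses the Rudin–Shapiro signs $\epsilon_1,\epsilon_2,\ldots\in\{-1,1\}$. They satisfy $|\sum_{d\le k}\epsilon_dz^d|\le5\sqrt k$ on the circle for every $k$ (Rudin, 1959).

**Proposition 1.**

*(a) If $D$ has $L$ elements below $T$, then $\Lambda\ge T/(L+1/\pi)$. If $D=\{1,\ldots,L\}$ with $L\ge0$, then*
$$\Lambda\le\Big(1+\sqrt{\frac{T+L}{L+1/\pi}}\Big)^2,\qquad\text{and so}\qquad\lim_{T\to\infty}\frac T\Lambda=L+\frac1\pi.$$

*(b) If $D$ contains no multiple of $k$, then $\Lambda\ge\pi T/k$. If it contains every multiple of $k$, then $\Lambda\le k$.*

*(c) If $D=\{d:\epsilon_d=-1\}$ and $\pi T\ge1$, then $\sqrt{\pi T}/40\le\Lambda\le360\sqrt{\pi T}$.*

Table 1 gives the resulting rates. By Theorem 2 and Remark 3, the moderators used for Drink Less guarantee at most order $1/\pi$ effective decision points per participant when $\lambda\le\pi/2$, however long the trial lasts.

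**Table 1.** Orders of magnitude when $\lambda=\pi/2$, $\pi T\ge1$, $L\le T$ and $n\ge96\log(2+\pi T)$.

| Lag set | Effective decision points $T/\Lambda$ | Minimax root mean squared error |
|---|---|---|
| Empty | $1/\pi$ | $n^{-1/2}$ |
| All odd lags | $1/\pi$ | $n^{-1/2}$ |
| $\{1,\ldots,L\}$ | $L+1/\pi$ | $\{n(1+\pi L)\}^{-1/2}$ |
| Rudin–Shapiro | $\sqrt{T/\pi}$ | $n^{-1/2}(\pi T)^{-1/4}$ |
| All even lags | $T$ | $(n\pi T)^{-1/2}$ |

The odd, Rudin–Shapiro and even sets each retain half of the history asymptotically, yet they give three different rates.

## 6. DISCUSSION

For lagged moderators, the value of a longer trial is governed by the spectral problem (2). No fixed number of lags supports bidirectional asymptotics through the effect model alone. An analysis that relies on large $T$ needs either a much richer moderator or an explicit assumption on serial dependence. With many participants and fixed $T$, variances computed from participant-level sums remain valid.

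Several questions remain. The minimax constants are not sharp, and Theorem 2 degenerates as $\lambda/\pi\to1$. The upper bounds concern a constant effect and a constant randomization probability. Moderation slopes and adaptive randomization would require further work.

## Appendix A. Two Lemmas on the Variance Inflation Factor

**Lemma 1.** *Let $m_1,\ldots,m_T$ be real, square integrable and adapted to $(\mathcal F_t)$. Suppose $\Pr(m_t\ne0\mid\mathcal F_{t-1})\le\pi$, and $\mathbb Em_sm_t=0$ whenever $t-s\in D$. Then $\mathbb E(\sum_tm_t)^2\le\Lambda\sum_t\mathbb Em_t^2$.*

*Proof.* We may assume $v=\sum_t\mathbb Em_t^2>0$. The function $f(z)=v^{-1}\mathbb E|\sum_tm_tz^t|^2$ is a density of degree below $T$ whose coefficients vanish on $D$. The Cauchy–Schwarz inequality gives
$$\{\mathbb E(m_t\mid\mathcal F_{t-1})\}^2\le\pi\,\mathbb E(m_t^2\mid\mathcal F_{t-1}).$$
Set $m_t=0$ outside $1,\ldots,T$. For a polynomial $h(z)=1+\sum_{j\ge1}h_jz^j$, Parseval's identity gives
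$$v\int|h|^2f=\sum_{t\in\mathbb Z}\mathbb E\Big|m_t+\sum_{j\ge1}h_jm_{t-j}\Big|^2\ge\sum_{t=1}^T\mathbb E\operatorname{var}(m_t\mid\mathcal F_{t-1})\ge(1-\pi)v.$$
By (1), $f$ is feasible in (2), so $f(1)\le\Lambda$. ∎

**Lemma 2.** *Let $g$ be a density of degree at most $k$ whose coefficients $c_d$ vanish for $d\notin D$. Then*
$$\sqrt{\Lambda\,g(1)}\le1+\sqrt{(T+k)\{1-(1-\pi)\mathcal G(g)\}}.$$
*In particular, $g=1$ gives $\Lambda\le(1+\sqrt{\pi T})^2$.*

*Proof.* Let $f$ attain (2). The densities $f$ and $g$ share only the constant term, so $\int fg=1$. By the Fejér–Riesz theorem, $fg=|h|^2$ for a polynomial $h=\sum_jh_jz^j$ of degree below $T+k$ with no zeros in the open disc. Thus $\sum_j|h_j|^2=1$, and Jensen's formula gives $|h_0|^2=\mathcal G(f)\mathcal G(g)\ge(1-\pi)\mathcal G(g)$. Finally, by Cauchy–Schwarz,
$$\sqrt{\Lambda\,g(1)}=|h(1)|\le|h_0|+\sqrt{(T+k)(1-|h_0|^2)}.\qquad∎$$

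## Appendix B. Proof of Theorem 1

Assumptions 1 and 2 give $\mathbb E(m_t\mid S_t)=0$. If $t-s\in D$, then $m_s$ is a function of $S_t$, so $\mathbb Em_sm_t=0$. Also, $m_t\ne0$ only when $Y_t>0$. Lemma 1 with $\mathcal F_{t-1}=\sigma(H_t)$ proves (3).

Let $N_i$ count the nonzero outcomes of participant $i$, and let $N=\sum_iN_i$. Put $\Delta=e^{-\beta}Q_1-Q_0$, which is the sum of $m_t$ over the trial. Independence of participants, (3) and boundedness give
$$\mathbb E\Delta^2\le C\Lambda\,\mathbb EN.\tag{4}$$
Write $u=e^\beta/(1+e^\beta)$. When $N>0$,
$$\frac{Q_1}{Q_0+Q_1}-u=\frac{u\Delta}{Q_0+Q_1},\qquad Q_0+Q_1\ge N.$$
The truncated logit is Lipschitz, so
$$|\hat\beta-\beta|\le C|\Delta|/N.\tag{5}$$
Since $\mathbb EN\ge n\lambda T$, it follows that
$$\mathbb E(\hat\beta-\beta)^2\le Cr^2+4\bar\beta^2\Pr(N<\mathbb EN/2).$$

Assumption 3 gives $\mathbb EN_1^2\le(1+2\pi T)\mathbb EN_1$. Apply Markov's inequality to $e^{-sN}$ with $s=\mathbb EN_1/(2\mathbb EN_1^2)$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. This yields
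$$\Pr(N<\mathbb EN/2)\le\exp\Big\{-\frac{n(\mathbb EN_1)^2}{8\mathbb EN_1^2}\Big\}\le\exp\Big(-\frac{n\lambda T}{8+16\pi T}\Big).$$
For $\pi T\ge1$, the right side is at most $e^{-n\lambda/(24\pi)}$. For $\pi T<1$, it is at most $e^{-n\lambda T/24}\le24r^2$. The risk never exceeds $4\bar\beta^2$, which completes the proof. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

We first prove the inequality for principal minors. For $M\succeq0$ it is the identity that normalizes a determinantal point process (Macchi, 1975). Its proof uses parallelepipeds of the kind appearing in the signed tilings of Doolittle and McDonough (2024). We use it as a restricted invertibility principle in the spirit of Bourgain and Tzafriri (1987). We have not seen the inequality itself stated elsewhere.

**Lemma 3.** *If $M$ is a real symmetric $T\times T$ matrix and $I+M$ is positive definite, then*
$$\det(I+M)\le\sum_{J:\,M_J\succeq0}\det M_J.$$

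*Proof.* Let $\psi$ interpolate $x^2/2$ linearly between consecutive integers. Then $\psi(x)\ge x^2/2$, and $\psi$ has slope $k+1/2$ on $(k,k+1)$. For any $y\in\mathbb R^T$, the continuous function
$$F(x)=\tfrac12x^\top Mx+\sum_t\psi(x_t)-y^\top x$$
is at least $\frac12x^\top(I+M)x-y^\top x$, so it has a minimizer.

Write a minimizer as $x=k+u$ with $k\in\mathbb Z^T$ and $u\in[0,1)^T$. Let $J=\{t:u_t>0\}$. Since $\psi$ is locally linear in the coordinates in $J$, minimality forces $M_J\succeq0$. The one-sided first-order conditions give
$$y=Mx+k+\tfrac12\mathbf 1-v,$$
where $v_t=0$ for $t\in J$ and $v_t\in[0,1]$ otherwise. Therefore
$$y-\tfrac12\mathbf 1=(I+M)k+(Mu-v).$$

The vector $Mu-v$ lies in the parallelepiped spanned by $Me_t$ for $t\in J$ and $-e_t$ for $t\notin J$, where the $e_t$ are the coordinate vectors. This parallelepiped has volume $\det M_J$. As $y$ was arbitrary, the parallelepipeds with $M_J\succeq0$ cover $\mathbb R^T$ modulo the lattice $(I+M)\mathbb Z^T$. Their total volume is thus at least the volume of a lattice cell, which is $\det(I+M)$. ∎

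*Proof of Theorem 2.* The claim is trivial if $\lambda=\pi$. Otherwise put
$$\eta=\tfrac12(1-\lambda/\pi),\qquad\gamma=\eta^2/6\le1/24.$$
Steps 1–4 treat the case $\pi T\ge1$.

**Step 1. A Toeplitz matrix.** Let $f$ attain (2), and let $\Sigma=(c_{|s-t|})_{s,t\le T}$ with $c_0=1$. For real $w$,
$$w^\top\Sigma w=\int\Big|\sum_tw_tz^t\Big|^2f.$$
Hence $\Sigma$ is positive definite. The integrand is nonnegative and has degree below $2T$, so its integral equals its average over the $2T$th roots of unity. Keeping only $z=1$ gives
$$\Sigma\succeq2a\mathbf 1\mathbf 1^\top,\qquad a=\Lambda/(4T).\tag{6}$$

By successive Schur complements, $\det\Sigma$ is the product over $k\le T$ of
$$\min\{w^\top\Sigma w:\ w_k=1,\ w_t=0\text{ for }t<k\}.$$
Each factor is at least $1-\pi$ by (1). Put $\Sigma'=\Sigma-a\mathbf 1\mathbf 1^\top$. By (6), $\Sigma'\succeq\Sigma/2$ and $a\mathbf 1^\top\Sigma^{-1}\mathbf 1\le1/2$. Thus
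$$\det\Sigma'=(1-a\mathbf 1^\top\Sigma^{-1}\mathbf 1)\det\Sigma\ge\tfrac12(1-\pi)^T.\tag{7}$$

**Step 2. The times of nonzero counts.** Define
$$K=I+\frac\gamma\pi(\Sigma'-I),\qquad\mathcal K=\{J\subseteq\{1,\ldots,T\}:K_J\succeq0\}.$$
Let $\Pi$ be the law of a set containing each time independently with probability $\pi$. Draw $\mathcal J$ from $\Pi(\cdot\mid\mathcal K)$, and put $q=\mathbb E|\mathcal J|/T$.

The family $\mathcal K$ is closed under taking subsets. Given $\mathcal J\setminus\{t\}$, the probability that $t\in\mathcal J$ is therefore either $\pi$ or zero. Consequently,
$$\Pr\big(t\in\mathcal J\mid\mathcal J\cap[1,t)\big)\le\pi.\tag{8}$$

We claim that $q\ge(1-\eta)\pi$. If $\pi\ge\gamma$, then $K\succeq0$ and $q=\pi$. Otherwise let $\omega=\pi/(1-\pi)$. The matrix
$$I+\omega K=\frac{(1-\gamma)I+\gamma\Sigma'}{1-\pi}$$
is positive definite. Since $K_{tt}\le1$, Hadamard's inequality gives $\det K_J\le1$ for $J\in\mathcal K$. Lemma 3 with $M=\omega K$ now yields
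$$\Pi(\mathcal K)=(1-\pi)^T\sum_{J\in\mathcal K}\omega^{|J|}\ge\det\{(1-\gamma)I+\gamma\Sigma'\}\ge(\det\Sigma')^\gamma.$$
The last step applies $1-\gamma+\gamma x\ge x^\gamma$ to each eigenvalue. By (7), $\pi<1/24$ and $\pi T\ge1$,
$$-\log\Pi(\mathcal K)\le\gamma(1+2\pi T)\le3\gamma\pi T.$$

The left side is the Kullback–Leibler divergence of the law of $\mathcal J$ from the product law $\Pi$. It is at least the sum of the marginal divergences. By convexity, that sum is at least $T\,\mathrm{kl}(q\,\|\,\pi)$, where $\mathrm{kl}$ is the Bernoulli divergence. Since $q\le\pi$, we have $\mathrm{kl}(q\,\|\,\pi)\ge(\pi-q)^2/(2\pi)$. Hence $(\pi-q)^2\le6\gamma\pi^2=\eta^2\pi^2$, proving the claim. In particular,
$$q\ge(\pi+\lambda)/2.\tag{9}$$

**Step 3. The outcomes.** Let $b=\gamma a/\pi$ and $\theta\in[0,1]$. Independently of each other and of $\mathcal J$, draw the treatments, $Z\sim\text{Bernoulli}(\lambda/q)$ and $U\sim N(\theta,b)$. Given all these variables, draw $(V_t)_{t\in\mathcal J}\sim N(0,K_{\mathcal J})$, and put $W_t=U+V_t$.

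Given $\mathcal J$, the vector $W$ is Gaussian with mean $\theta\mathbf 1$. Its covariance is the $\mathcal J$-submatrix of
$$K+b\mathbf 1\mathbf 1^\top=I+(\gamma/\pi)(\Sigma-I).$$
This matrix has unit diagonal and vanishes at all lags in $D$. Use no covariates. Let both potential outcomes be zero for $t\notin\mathcal J$. For $t\in\mathcal J$, define
$$Y_t(1)=Z\{1+\mathbb 1(W_t>0)\},\qquad Y_t(0)=Z\{1+\mathbb 1(W_t\le0)\}.\tag{10}$$
Observe $Y_t=Y_t(A_t)$, and call the resulting law $P_\theta$. Assumption 1 holds by construction.

For Assumption 2, condition on $Z$, $\mathcal J$, the treatments and $\{W_s:s\in\mathcal J,\ t-s\in D\}$. These variables determine $S_t$. If $t\in\mathcal J$, the conditional law of $W_t$ is still $N(\theta,1)$, because $W_t$ is uncorrelated with these jointly Gaussian coordinates. The two potential outcomes thus have conditional means
$$Z\mathbb 1(t\in\mathcal J)\{1+\Phi(\theta)\}\quad\text{and}\quad Z\mathbb 1(t\in\mathcal J)\{2-\Phi(\theta)\},$$
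where $\Phi$ is the standard normal distribution function. Since $\mathbb E\{\mu_a(H_t)\mid S_t\}=\mathbb E\{Y_t(a)\mid S_t\}$, Assumption 2 holds with
$$\beta(\theta)=\log\frac{1+\Phi(\theta)}{2-\Phi(\theta)}\in[\theta/4,\ \log2].$$
The lower estimate follows from $\beta(0)=0$ and $\beta'\ge\frac43\Phi'(1)>\frac14$ on $[0,1]$.

For Assumption 3, note that given $\mathcal J$, the law of $Z$, the past treatments and the past $W_s$ depends only on $\mathcal J\cap[1,t)$. Thus (8) gives $\Pr(Y_t>0\mid H_t)\le\pi$. The expected share of nonzero counts is $(\lambda/q)q=\lambda$.

**Step 4. The divergence.** Given $(Z,ZU)$, the law of a trajectory does not depend on $\theta$. Data processing and (9) give
$$\mathrm{KL}(P_\theta^n\,\|\,P_0^n)\le n\,\frac\lambda q\,\frac{\theta^2}{2b}\le\frac{4\theta^2}{\gamma r^2}.\tag{11}$$

**Step 5. The case $\pi T<1$.** Use (10) with $\mathcal J\sim\Pi$, $Z\sim\text{Bernoulli}(\lambda/\pi)$ and independent $W_t\sim N(\theta,1)$. The assumptions hold as before, and the divergence is at most $n\lambda T\theta^2/2$. Lemma 2 gives $\Lambda\le4$, so (11) again holds.

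**Step 6. Conclusion.** Since $x^2+(x-\beta)^2\ge\beta^2/2$ for all $x$,
$$\mathcal R\ge\tfrac14\beta(\theta)^2\{1-\mathrm{TV}(P_\theta^n,P_0^n)\}.\tag{12}$$
Take $\theta=\min(1,\sqrt\gamma\,r/4)$. By (11) and Pinsker's inequality, the total variation distance is below $1/2$. Hence
$$\mathcal R\ge\theta^2/128\ge c(1-\lambda/\pi)^2\min(1,r^2).$$

The laws in Step 5 satisfy the assumptions for every $T$. Take $\theta=0$ and $\theta=1$ in that construction. With probability $(1-\lambda/\pi)^n$, every participant has $Z=0$, and the data then have the same law under both values. So (12) also gives $\mathcal R\ge(1-\lambda/\pi)^n/64$. Averaging the two bounds proves the theorem. ∎

*Proof of Corollary 1.* With $k=n\lambda/\pi\ge48\log(2+\pi T)$,
$$e^{-k/24}=e^{-k/48}e^{-k/48}\le\frac{48}{k}\cdot\frac1{\pi T}\le48r^2.$$
Now combine Theorems 1 and 2. ∎

## Appendix D. Proof of Theorem 3

**Part (a).** Under Assumption 4, $N$ stochastically dominates a $\text{Binomial}(nT,\pi_0)$ variable. Thus $\Pr(N<\pi_0nT/2)\le e^{-\pi_0nT/8}$. Equations (4) and (5), with $\mathbb EN\le nT$ and $\Lambda\ge1$, give the upper bound.

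For the lower bound, repeat Steps 1–3 of Appendix C with $\gamma=\pi$ and $Z=1$. Now $K=\Sigma'$ is positive definite, so $\mathcal J\sim\Pi$ and no condition on $\pi T$ is needed. We have $\Pr(Y_t>0\mid H_t)=\pi$ and $b=\Lambda/(4T)$. Take $\theta=\frac14\sqrt{\Lambda/(nT)}$, which is at most one because (6) implies $\Lambda\le2T$. The divergence is at most $n\theta^2/(2b)=1/8$, and (12) gives the result.

**Part (b).** Lemma 2 gives $\limsup_T\Lambda/T\le1/g(1)$ for every density $g$ in (V2) with $g(1)>0$. If $D$ is a van der Corput set, then $\Lambda/T\to0$, and part (a) gives consistency.

Otherwise (V1) fails for some probability measure $\nu$, which has an atom of mass $b>0$ at $1$. Averaging $\nu$ with its reflection, we may take it symmetric. Let $(V_t)$ be a centered stationary Gaussian sequence with spectral measure $\nu-b\delta_1$. Independently draw $U\sim N(\theta,b)$, and put $W_t=U+V_t$. This sequence has unit variance and zero covariance at every lag in $D$.

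Use (10) with $Z=1$ and an independent Bernoulli$(\pi)$ set $\mathcal J$. Record $U$ as a baseline covariate. As in Step 3, Assumption 2 holds with effect $\beta(\theta)$, and $\Pr(Y_t>0\mid H_t)=\pi$. The conditional law of the trajectory given $U$ is free of $\theta$, so the functions $\mu_0,\mu_1$ are too.

For $\theta=0$ and $\theta=1$, the divergence between the laws of the data is $n/(2b)$ for every $T$. An estimator consistent under both would distinguish them with error tending to zero. That would force the divergence to tend to infinity, a contradiction. ∎

## Appendix E. Proof of Proposition 1

**Part (a).** Generate binary $m_t$ in time order. Set $m_t=0$ if $m_{t-d}=1$ for some $d\in D$, and otherwise draw it as Bernoulli$(\pi)$. Let $N=\sum_tm_t$. Each success blocks at most $L$ times, so $\mathbb EN\ge\pi(T-L\,\mathbb EN)$. Lemma 1 gives $(\mathbb EN)^2\le\mathbb EN^2\le\Lambda\,\mathbb EN$. Hence
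$$\Lambda\ge\mathbb EN\ge T/(L+1/\pi).$$

For $D=\{1,\ldots,L\}$, take
$$g(z)=\frac{|1+\pi(z+\cdots+z^L)|^2}{1+L\pi^2}.$$
Jensen's formula gives $\mathcal G(g)\ge1/(1+L\pi^2)$. Also $g(1)=(1+L\pi)^2/(1+L\pi^2)\ge1$. Therefore
$$\frac{1-(1-\pi)\mathcal G(g)}{g(1)}\le\frac{\pi+L\pi^2}{(1+L\pi)^2}=\frac1{L+1/\pi},$$
and Lemma 2 gives the upper bound.

**Part (b).** If $D$ contains no multiple of $k$, let $m_t$ be independent Bernoulli$(\pi)$ variables for $t\equiv1\pmod k$, and zero otherwise. Lemma 1 again gives $\Lambda\ge\mathbb E\sum_tm_t\ge\pi T/k$. If $D$ contains every multiple of $k$, each feasible $f$ has average one over the $k$th roots of unity, so $f(1)\le k$.

**Part (c).** Put $a=\frac1{40}\sqrt{\pi/T}$, so that $a\le\pi/40$. Define
$$F=1+\sum_{d=1}^{T-1}\Big(1-\frac dT\Big)(z^d+z^{-d}),\qquad R=\sum_{d=1}^{T-1}\epsilon_d\Big(1-\frac dT\Big)(z^d+z^{-d}).$$
The Fejér kernel $F$ is nonnegative with $F(1)=T$. Averaging the Rudin–Shapiro partial sums gives $|R|\le10\sqrt T$. Also $\int R=0$ and $\int R^2\le2T$.

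Let $f_\pm=1-a+aF\pm aR$. The coefficients of $f_+$ vanish on $D$, and those of $f_-$ vanish off $D$. Since $|{-a}\pm aR|\le1/2$, both are densities with $f_\pm(1)\ge aT=\sqrt{\pi T}/40$. Using $F\ge0$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\int\log f_\pm\ge-a-a^2-2a^2T\ge-\pi.$$
Thus $\mathcal G(f_\pm)\ge1-\pi$, and $f_+$ proves the lower bound. Lemma 2 with $g=f_-$ gives
$$\Lambda\sqrt{\pi T}/40\le(1+2\sqrt{\pi T})^2\le9\pi T,$$
which is the upper bound. ∎
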